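\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Federated Saddle Point Optimization without a Drift Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the communication complexity of federated strongly convex-concave minimax problems. Hou, Thekumparampil, Fanti and Oh showed that their algorithm SCAFFOLD-Catalyst-S needs $\tilde O(\kappa)$ rounds for condition number $\kappa$, and fewer when the clients are similar. Their proof of the second guarantee rests on bounding client drift. We prove the same theorem with no such bound. The main idea is that the second guarantee beats the first only when heterogeneity and noise are so small that every client reaches the target accuracy by its own steps. In that case we only need to know that averaging does no harm. The whole proof then consists of two elementary contraction estimates.
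\end{abstract}

\begin{table}[ht]
\centering
\caption{What each half of the rate (\ref{eq:rate}) requires. Numbers in the middle column refer to \citet{hou}; only the results needed for their main theorem are listed.}
\label{tab:compare}
\medskip
\small
\begin{tabular}{p{0.07\textwidth}p{0.46\textwidth}p{0.36\textwidth}}
\toprule
\textbf{Rate} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
$\tilde O(\kappa)$ & Duality gap recursion and weighted averaging (Theorem 5); inexact proximal point (Theorem 8) & Direct contraction of the distance; inexact proximal point\\
\addlinespace
$\tilde O(B)$ & Descent lemma for the mean iterate, drift bound, gradient moment bound and stepsize tuning (Lemmas 2--5); weighted averaging (Theorems 4, 7); outer loop (Theorem 10) & One recursion for the error of a single client\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}

Federated learning \citep{mcmahan} trains a model on data that stays with $n$ clients. Exchanges with the server are expensive, so the clients take many local steps between them. We study the number of exchanges needed to solve
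\begin{equation}\label{eq:objective}
\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^d}\Big\{f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)\Big\},
\end{equation}
where client $i$ holds a $\beta$-smooth, $\mu$-strongly convex-concave function $f_i$.

Let $\kappa=\beta/\mu$, let $\zeta$ measure the heterogeneity of the clients, let $\sigma^2$ be the gradient variance, and let $p$ be the probability of synchronizing after a step. The main theorem of \citet[Theorem 3]{hou} says that SCAFFOLD-Catalyst-S reaches mean squared error $\epsilon$ in
\begin{equation}\label{eq:rate}
\tilde O(\min\{\kappa,B\})\ \text{ rounds},\qquad
B:=\frac{p\beta^2}{\mu^2}+\frac{p\sigma^2}{n\mu^2\epsilon}
+\frac{p^{1/2}\beta\sigma}{\mu^2\epsilon^{1/2}}+\frac{\beta\zeta}{\mu^2\epsilon^{1/2}}.
\end{equation}
Most of their proof goes into the bound $\tilde O(B)$. It follows the mean of the client iterates, which is not driven by the gradient at that mean. The discrepancy must be controlled through the \emph{client drift}, the spread of the clients around their mean, and the stepsize must then be tuned against the resulting error terms.

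Our starting point is that (\ref{eq:rate}) needs the bound $\tilde O(B)$ only when $B<\kappa/8$. The last two terms of $B$ then force
\[
\zeta+p^{1/2}\sigma<\mu\epsilon^{1/2}/8 .
\]
Heterogeneity this small can be treated as a bias in the gradient, and noise this small need not be averaged over clients. So we can compare each client directly with the solution, and never with another client.

\subsection{Our Contributions}
\begin{itemize}
\item We give a short, self-contained proof of (\ref{eq:rate}) for the same algorithm and for all $p,n,\sigma,\zeta,\epsilon$. It uses no drift bound, duality gap, weighted averaging or stepsize tuning lemma (Table~\ref{tab:compare}).
\item The proof gives slightly more than the theorem. It applies to the last iterate, and when $B<\kappa/8$ it replaces $B$ by the smaller quantity $p\kappa^2+p\sigma^2/(\mu^2\epsilon)$.
\end{itemize}

\section{Related Work}

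The standard analysis of local methods follows the mean iterate and bounds the drift \citep{stich,woodworthhet,gorbunov}. \citet{hou} carried it over to saddle point problems, for an algorithm that combines the control variates of SCAFFOLD \citep{karimireddy} with the outer loop of Catalyst \citep{lin}. We know of no other proof of their theorem. Later, \citet{zhang} obtained $O(\kappa\log(1/\epsilon))$ rounds with a different algorithm and a tuned value of $p$, and \citet{dvinskikh} removed the drift term for clients that share one affine operator. Neither result covers (\ref{eq:rate}).

Comparison with a single machine is a known idea in federated minimization. For identical clients, \citet{woodworthlocal} showed that Local SGD enjoys the single-machine rate, and \citet{woodworthminmax} showed that the better of accelerated minibatch SGD and accelerated single-machine SGD is optimal up to logarithms. Closest to our Theorem~\ref{thm:low} is the single-machine-style analysis of Local SGD under uniformly bounded heterogeneity by \citet{patel}. The recursion we use is of the usual kind for biased stochastic gradients; see, e.g., \citet{ajalloeian}.

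For saddle point problems, Catalyst is the inexact proximal point method of \citet{rockafellar}. \citet{balamurugan} analyzed it with a fixed, logarithmic number of inner epochs. Our Theorem~\ref{thm:any} follows their scheme, with an inner step of random length.

The two parameter regimes we use are, up to constants, those of \citet{hou}, whose proof sketch already names $\zeta=o(\mu\epsilon^{1/2})$ as the case of low heterogeneity. What we add is the observation that the single-client estimate covers the entire range in which $B$ matters, noise terms included, so that the drift analysis can be dropped.

\section{Preliminaries}

We write $z=(x,y)$ and use the Euclidean norm. The assumptions are those of \citet{hou}.

\begin{definition}
A differentiable function $g$ is $\mu$-strongly convex-concave if all the functions $g(\cdot,y)$ and $-g(x,\cdot)$ are $\mu$-strongly convex. It is $\beta$-smooth if $\nabla_xg$ and $\nabla_yg$ are $\beta$-Lipschitz in each of $x$ and $y$ separately.
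\end{definition}

\begin{definition}
The gradient mappings are $G_i=(\nabla_xf_i,-\nabla_yf_i)$ and $G=\frac1n\sum_iG_i$. A sample drawn by client $i$ gives a random mapping $\hat G_i$ with $\E\hat G_i(z)=G_i(z)$ and $\E\|\hat G_i(z)-G_i(z)\|^2\le\sigma^2$ for every $z$.
\end{definition}

\begin{definition}
The clients are $\zeta$-heterogeneous if $\|G_i(z)-G_j(z)\|\le\zeta$ for all $i,j,z$. We allow $\zeta=\infty$.
\end{definition}

Averaging over $j$ gives $\|G_i(z)-G(z)\|\le\zeta$. The solution $z^*$ of (\ref{eq:objective}) is the unique zero of $G$. Given a starting point $z^0$, a bound $D\ge\|z^0-z^*\|$ and a target $\epsilon>0$, we put
\[
\kappa=\beta/\mu\ge1,\qquad L=2\beta,\qquad \ell=\log(e+2D^2/\epsilon).
\]
Thus $\ell\ge1$ and $e^{-\ell}D^2\le\epsilon/2$.

\section{SCAFFOLD-S}

The inner solver keeps a server point $\tilde z^k$ and client points $z_i^k$, all equal to the starting point at $k=0$. At step $k$, each client draws one fresh sample and forms
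\begin{equation}\label{eq:direction}
g_i^k=\hat G_i(z_i^k)-\hat G_i(\tilde z^k)+G(\tilde z^k).
\end{equation}
An independent coin, common to all clients, then selects the update:
\begin{equation}\label{eq:update}
\begin{cases}
z_i^{k+1}=z_i^k-\gamma_lg_i^k,\quad \tilde z^{k+1}=\tilde z^k & \text{with probability }1-p,\\[4pt]
z_i^{k+1}=\tilde z^{k+1}=\tilde z^k-\frac{\gamma_g}{n}\sum_{j=1}^n\sum_{h=k'}^kg_j^h & \text{with probability }p.
\end{cases}
\end{equation}
The second case is a \emph{synchronization}. Here $k'$ is the first step after the previous synchronization, or $0$ if there was none.

As in \citet{hou}, the value $G(\tilde z^k)$ is computed exactly, once per round. The two sampled terms in (\ref{eq:direction}) use the same sample, so they cancel when $z_i^k=\tilde z^k$; the proof of their Theorem 5 relies on this cancellation too. We also follow them in measuring communication by the expected number of synchronizations, so that $K$ steps cost $pK$ rounds. Charging for the opening and closing exchanges of each call as well would change our bounds by a constant factor and an additive constant.

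Their main theorem leaves the length and the output of a call to the analysis. Their appendix returns a weighted average over time. We stop after a preset number of steps or synchronizations and return the mean of the final client points.

\section{SCAFFOLD-Catalyst-S}

The outer loop starts at $\bar z^0=z^0$ and has a parameter $\theta\ge0$. For $t=0,\dots,T-1$, it runs SCAFFOLD-S from $\bar z^t$ on the functions
\[
f_i(x,y)+\frac\theta2\|x-\bar x^t\|^2-\frac\theta2\|y-\bar y^t\|^2
\]
and calls the result $\bar z^{t+1}$. This adds $\theta(z-\bar z^t)$ to each of $\hat G_i$, $G_i$ and $G$. The output is $z'=\bar z^T$.

\begin{theorem}[{\citealp[Theorem 3]{hou}}]\label{thm:main}
Let the $f_i$ be $\beta$-smooth, $\mu$-strongly convex-concave with $\mu>0$, and $\zeta$-heterogeneous. For every $p\in(0,1]$ and $\epsilon>0$, one can choose $\theta$, the stepsizes and the run lengths so that SCAFFOLD-Catalyst-S achieves $\E\|z'-z^*\|^2\le\epsilon$ with
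\[
\tilde O\Big(\min\Big\{\frac\beta\mu,\ \frac{p\beta^2}{\mu^2}+\frac{p\sigma^2}{n\mu^2\epsilon}
+\frac{p^{1/2}\beta\sigma}{\mu^2\epsilon^{1/2}}+\frac{\beta\zeta}{\mu^2\epsilon^{1/2}}\Big\}\Big)
\]
rounds of communication. The hidden factor is at most an absolute constant times $\ell\log(2\kappa)$.
\end{theorem}

\noindent\textbf{Proof Sketch.}
If $B\ge\kappa/8$, take $\gamma_l=0$ and $\theta=L$. Each round is then an exact descent-ascent step on a problem with constant condition number, and $\tilde O(\kappa)$ proximal steps suffice. If $B<\kappa/8$, take $\gamma_l=\gamma_g$ and $\theta=0$. Each client then runs stochastic descent-ascent on $f$ with bias at most $2\zeta$, which contributes only $O(\zeta^2/\mu^2)$ to its squared error. A synchronization averages the clients and cannot increase their largest mean squared error. The complete proof is in Appendix~\ref{app:proof}.

\begin{remark}
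The second case has a simple meaning. The saddle point $z_i^*$ of $f_i$ satisfies $\mu\|z_i^*-z^*\|\le\|G(z_i^*)\|\le\zeta$. So when $B<\kappa/8$, the solution of any one client's problem already solves (\ref{eq:objective}) to the required accuracy.
\end{remark}

\section{Conclusion}

We have proved the guarantee for SCAFFOLD-Catalyst-S by comparing its two rates first and analyzing each only where it is needed. The proof uses smoothness and strong convex-concavity only for the average $f$, and it does not need the clients' samples to be independent of one another. We have not reproved the separate bounds of \citet[Theorems 1 and 2]{hou} for the unaccelerated baselines. Those methods have no $\tilde O(\kappa)$ guarantee to fall back on, so for them the bound $\tilde O(B)$ is informative over a wider range.

\appendix

\section{SCAFFOLD-Catalyst-S}\label{app:proof}

We prove one bound for each choice of parameters and then combine them. Both use only the textbook facts in Lemma~\ref{lem:step}, which is proved in Appendix~\ref{app:lemma}.

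\subsection{Arbitrary Heterogeneity: Zero Local Stepsize}

\begin{theorem}\label{thm:any}
Set $\theta=L$, $\gamma_l=0$, $\gamma_g=p/(8L)$ and $T=\lceil(2\kappa+2)\ell\rceil$, and end each call at its $R$-th synchronization, where $R=\lceil8\log(2\kappa+2)\rceil$. Then $\E\|z'-z^*\|^2\le\epsilon$, and the number of rounds is $TR=O(\kappa\ell\log(2\kappa))$.
\end{theorem}

\begin{proof}
Condition on the history up to the start of call $t$. The mapping $F(z)=G(z)+L(z-\bar z^t)$ is $L$-strongly monotone and $2L$-Lipschitz. Let $w$ be its zero.

Since $\gamma_l=0$, we always have $z_i^k=\tilde z^k$, and so $g_i^k=F(\tilde z^k)$. A round of $\tau$ steps therefore sends the server point $z$ to $z-\gamma_g\tau F(z)$. The length $\tau$ is geometric and independent of earlier rounds, with $\E\tau=1/p$ and $\E\tau^2\le2/p^2$. By (\ref{eq:step}), each round multiplies the mean squared distance to $w$ by at most
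\[
1-2L\gamma_g\E\tau+4L^2\gamma_g^2\E\tau^2\le1-\tfrac14+\tfrac18=\tfrac78 .
\]
Hence $\E\|\bar z^{t+1}-w\|^2\le\|\bar z^t-w\|^2/(2\kappa+2)$.

Next, $\bar z^t-w=G(w)/L$, so strong monotonicity gives $2\langle\bar z^t-w,w-z^*\rangle\ge\|w-z^*\|^2/\kappa$. Thus
\[
\Big(1+\frac1\kappa\Big)\|w-z^*\|^2+\|\bar z^t-w\|^2\le\|\bar z^t-z^*\|^2 .
\]
Young's inequality and these two bounds yield
\begin{align*}
\E\|\bar z^{t+1}-z^*\|^2
&\le\Big(1+\frac1{2\kappa}\Big)\|w-z^*\|^2+(1+2\kappa)\,\E\|\bar z^{t+1}-w\|^2\\
&\le\frac{2\kappa+1}{2\kappa+2}\Big[\Big(1+\frac1\kappa\Big)\|w-z^*\|^2+\|\bar z^t-w\|^2\Big]
\le\Big(1-\frac1{2\kappa+2}\Big)\|\bar z^t-z^*\|^2 .
\end{align*}
Taking full expectations and iterating gives $\E\|\bar z^T-z^*\|^2\le e^{-\ell}D^2\le\epsilon$.
\end{proof}

\subsection{Low Heterogeneity: One Client at a Time}

\begin{theorem}\label{thm:low}
Suppose $\zeta\le\mu\epsilon^{1/2}/8$. Set $\theta=0$, $T=1$ and $\gamma_l=\gamma_g=\gamma$, where
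\[
\frac1{\gamma\mu}=4\kappa^2+\frac{32\sigma^2}{\mu^2\epsilon},
\]
and run $K=\lceil2\ell/(\gamma\mu)\rceil$ steps. Then $\E\|z'-z^*\|^2\le\epsilon$, and the expected number of rounds is $pK=O\big(\big(p\kappa^2+\frac{p\sigma^2}{\mu^2\epsilon}\big)\ell\big)$.
\end{theorem}

\begin{proof}
Let $r_k=\max_i\E\|z_i^k-z^*\|^2$ and $\alpha=\gamma\mu/2\in(0,1)$. Write $\E_k$ for expectation given the history before step $k$. By (\ref{eq:direction}),
\[
\E_kg_i^k-G(z_i^k)=(G_i-G)(z_i^k)-(G_i-G)(\tilde z^k),
\]
which has norm at most $2\zeta$. The noise in $g_i^k$ is a difference of two errors of variance at most $\sigma^2$, so its variance is at most $4\sigma^2$. Since $\gamma\le\mu/L^2$, inequality (\ref{eq:step}) gives, for every $z$,
\[
\|z-\gamma G(z)-z^*\|\le\sqrt{1-\gamma\mu}\,\|z-z^*\|\le(1-\alpha)\|z-z^*\| .
\]
Now split $u_i=z_i^k-\gamma g_i^k$ into its conditional mean and its noise. Using $2\gamma\zeta=\alpha\cdot4\zeta/\mu$ and then convexity of the square,
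\begin{align*}
\E_k\|u_i-z^*\|^2
&\le\Big((1-\alpha)\|z_i^k-z^*\|+\alpha\,\frac{4\zeta}{\mu}\Big)^2+4\gamma^2\sigma^2\\
&\le(1-\alpha)\|z_i^k-z^*\|^2+\alpha\Big(\frac{16\zeta^2}{\mu^2}+\frac{8\gamma\sigma^2}{\mu}\Big).
\end{align*}
Each term in the last bracket is at most $\epsilon/4$.

Because $\gamma_l=\gamma_g$, the update (\ref{eq:update}) sets $z_i^{k+1}$ to either $u_i$ or $\frac1n\sum_ju_j$, according to an independent coin. Convexity of the squared norm therefore gives
\[
r_{k+1}\le\max_j\E\|u_j-z^*\|^2\le(1-\alpha)r_k+\alpha\epsilon/2 .
\]
So $r_K\le e^{-\alpha K}D^2+\epsilon/2\le\epsilon$. By convexity again, the same bound holds for $z'=\frac1n\sum_iz_i^K$. Finally, $K\le3\ell/(\gamma\mu)$ gives the number of rounds.
\end{proof}

\subsection{Combining the Two Regimes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $B\ge\kappa/8$, then $\kappa\le8\min\{\kappa,B\}$, and Theorem~\ref{thm:any} gives the claim.

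Otherwise $\min\{\kappa,B\}=B$. Put $s=(\zeta+p^{1/2}\sigma)/(\mu\epsilon^{1/2})$. The last two terms of $B$ sum to $\kappa s$, so
\[
p\kappa^2+\kappa s\le B<\kappa/8 .
\]
Hence $s<1/8$, and Theorem~\ref{thm:low} applies. It uses $O(B\ell)$ rounds, because
\[
p\kappa^2+\frac{p\sigma^2}{\mu^2\epsilon}\le p\kappa^2+s^2\le p\kappa^2+\kappa s\le B. \qedhere
\]
\end{proof}

\section{Technical Lemma}\label{app:lemma}

A mapping $F$ is \emph{$\nu$-strongly monotone} if $\langle F(z)-F(w),z-w\rangle\ge\nu\|z-w\|^2$ for all $z,w$.

\begin{lemma}\label{lem:step}
The mapping $G$ is $\mu$-strongly monotone and $L$-Lipschitz. Any $\nu$-strongly monotone, $M$-Lipschitz mapping $F$ of $\mathbb R^{m+d}$ to itself with $\nu>0$ has a unique zero $w$, and for all $z$ and all $\eta\ge0$,
\begin{equation}\label{eq:step}
\|z-\eta F(z)-w\|^2\le(1-2\eta\nu+\eta^2M^2)\|z-w\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
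Let $z_1=(x_1,y_1)$ and $z_2=(x_2,y_2)$. Strong convexity of $f(\cdot,y_1)$ and $-f(x_1,\cdot)$ gives
\[
f(x_2,y_1)-f(x_1,y_2)\ge\langle G(z_1),z_2-z_1\rangle+\tfrac\mu2\|z_1-z_2\|^2 .
\]
Adding the same inequality with the indices exchanged proves strong monotonicity. Each of the two blocks of $G(z_1)-G(z_2)$ has norm at most $\beta(\|x_1-x_2\|+\|y_1-y_2\|)\le\sqrt2\beta\|z_1-z_2\|$, so $G$ is $2\beta$-Lipschitz.

For $F$, expanding the square gives
\[
\|z_1-z_2-\eta(F(z_1)-F(z_2))\|^2\le(1-2\eta\nu+\eta^2M^2)\|z_1-z_2\|^2 .
\]
At $\eta=\nu/M^2$ this makes $z\mapsto z-\eta F(z)$ a contraction, whose unique fixed point $w$ is the unique zero of $F$. Taking $z_1=z$ and $z_2=w$, with any $\eta\ge0$, gives (\ref{eq:step}).
\end{proof}

\end{document}
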